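\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

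\title{\bf\Large A short proof of the convergence rate of signed voting\\
in distributed quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signed voting allows a sparse quantile regression model to be fitted across many machines while only a few coordinates are transmitted. Chang, Jiang, Yang and Zhou (2026) bounded the error of the resulting estimator with no minimum signal strength. We give a short proof of their theorem in its full generality, built on two estimates. The first controls the smoothed Hessian over a whole $\ell_1$-ball through the total variation of the kernel. The rates of the initial estimator and of the decorrelating directions, and the Bahadur representation, are deterministic consequences of it. The second bounds the probability that the vote misses a signal of any given size, by Chebyshev's inequality and one Gaussian integral. Beyond elementary facts, we quote only Bernstein's inequality and Cram\'er's moderate deviation theorem. The argument also applies to less smooth kernels, to unbounded coefficients and to a wider range of tuning parameters.
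\end{abstract}

\noindent{\it Key words:} Bahadur representation; Convolution smoothing; Distributed estimation; Quantile regression; Signed voting.

\section{Introduction}

When a sample is divided among several machines, the cost of an estimator includes the length of the messages it requires. For a sparse model with $p$ covariates, averaging local debiased estimators and thresholding the average can attain the accuracy of the pooled sample \citep{lee2017,battey2018}, but every machine must send $p$ numbers. Voting shortens the messages, since a machine reports only the coordinates that look large in its own data. Support recovery by voting has been studied for normal means by \citet{amiraz2021}, for linear regression by \citet{barghi2021} and \citet{fonseca2023}, and under differential privacy by \citet{liu2024}. \citet{fonseca2023} also proposed summing the signs of the reported statistics, so that spurious votes cancel.

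For quantile regression (QR; \citealp{koenker1978}), \citet{chang2026} combined signed voting with convolution smoothing \citep{fernandes2021,tan2022} and decorrelated scores \citep{ning2017}; debiasing of smoothed QR had been studied on a single machine by \citet{yan2023}. The main result of \citet{chang2026}, their Theorem~2, is an estimation bound that allows arbitrarily weak signals. With $s$ active covariates, $M$ machines of $n$ observations each and a local threshold $\rho$, screening adds a term of order $s\Psi/n$ to the squared error, where
\begin{align}\label{def.Psi}
\Psi=\min\bigg\{\frac{1}{M(1+\rho)\phi(\rho)},\,1+\rho^2\bigg\}
\end{align}
and $\phi$ is the standard normal density.

Their proof, the only one we know of, has two long parts. The local part adapts a rate for the initial estimator from \citet{tan2022}, expands the score to third order, and treats the resulting products of covariates by sub-Weibull inequalities. The voting part proves the two bounds in \eqref{def.Psi} separately. It sorts the signals into three classes, subdivides one class twice more, and uses binomial tail bounds and the normal hazard function. One may therefore ask: {\it How much of this analysis does the theorem need?}

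We simplify both parts. First, we bound the Hessian before studying any estimator. Over an $\ell_1$-ball around the true coefficient, the change in each kernel weight is at most the variation of the kernel on a short interval. This quantity does not depend on the point of the ball, so Bernstein's inequality gives a uniform bound with no expansion and no covering argument. That one bound yields the rate of the initial estimator, which we prove rather than quote, the rate of the decorrelating directions, and the Bahadur remainder.

Second, we show that two moments of a vote suffice. A missed signal of standardized size $a$ costs $a^2$, so the probability of missing it need only decay like $a^{-2}$. Chebyshev's inequality gives this decay. Moreover, the second moment of a signed vote is its mean plus twice the probability of a vote with the wrong sign. The problem thus reduces to a lower bound on the mean, which one integral supplies.

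The estimator, the rate, and the route through a Bahadur representation, Cram\'er's theorem and hard thresholding are due to \citet{chang2026}. We also use several standard devices: the cone argument \citep{candes2007,bickel2009}, its stability under entrywise perturbation \citep{vandegeer2009}, localization by convexity \citep{vandegeer2008}, and the score decomposition of \citet{ning2017}. Bounding kernel weights by an envelope is in the style of consistency proofs for the Hessian estimator of \citet{powell1991}. The use of a monotone score goes back to \citet{huber1964}, and a second-moment analysis of majority voting appears in \citet{bernstein2018}.

{\it Notation.} We put $[p]=\{1,\ldots,p\}$ and $L=\log p$, and let $\be_1,\ldots,\be_p$ be the standard basis. The vector $\bu_J$ keeps the coordinates of $\bu$ in $J$, and $\bu_{-j}$ omits the $j$th. The standard normal upper tail is $\bar\Phi$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on the sample sizes, the dimension, the sparsity levels, the coordinate or the machine.

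\section{Methodology}\label{sec.method}

This section recalls the model and the estimator of \citet{chang2026}.

\subsection{The distributed QR model}

There are $N=Mn$ independent copies of $(y,\bx)\in\mathbb R\times\mathbb R^p$, and machine $m\in[M]$ holds the $n$ copies indexed by $\mathcal I_m$. For a fixed $\tau\in(0,1)$,
\[
y=\bx^{\T}\bbeta^*+\varepsilon\,,\qquad \pr(\varepsilon\le0\mid\bx)=\tau\,,\qquad x_1\equiv1\,.
\]
The active set $\cS=\{j\ge2:\beta_j^*\ne0\}$ has $s\ge1$ elements.

\subsection{Local debiased estimation}

For a symmetric kernel $K$ and a bandwidth $h$, let $K_h(t)=K(t/h)/h$ and $\bar K_h(t)=\int_{-\infty}^tK_h$. Let $\ell_h$ be the convolution of $K_h$ with the check loss $t\{\tau-\mathbf 1(t<0)\}$. Fix a machine, and write $E_n$ for the average over its observations. The loss $\hat Q(\bbeta)=E_n\ell_h(y-\bx^{\T}\bbeta)$ is convex, with
\[
\nabla\hat Q(\bbeta)=E_n[\{\bar K_h(\bx^{\T}\bbeta-y)-\tau\}\bx]\,,\qquad
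\nabla^2\hat Q(\bbeta)=E_n\{K_h(y-\bx^{\T}\bbeta)\bx\bx^{\T}\}\,.
\]
The machine computes a minimizer $\hat\bbeta_h$ of $\hat Q(\bbeta)+\lambda\|\bbeta\|_1$, the matrix $\hat\bH=\nabla^2\hat Q(\hat\bbeta_h)$, and the decorrelating directions
\begin{align}\label{dantzig}
\hat\bv_j\in\arg\min\big\{\|\ba\|_1:\ a_j=1,\ \|(\hat\bH\ba)_{-j}\|_\infty\le\Delta\big\}\,,\qquad j\in[p]\,.
\end{align}
Put $\hat\psi=\tau-\bar K_h(\bx^{\T}\hat\bbeta_h-y)$, $\hat H_j=\be_j^{\T}\hat\bH\hat\bv_j$ and $\hat\sigma_j^2=E_n(\hat\psi\,\hat\bv_j^{\T}\bx)^2$. The debiased estimator and the screening statistic are
\begin{align}\label{debias}
\tilde\beta_j=\hat\beta_{h,j}-\frac{\hat\bv_j^{\T}\nabla\hat Q(\hat\bbeta_h)}{\hat H_j}\,,\qquad
\hat\xi_j=\frac{\sqrt n\,\tilde\beta_j\hat H_j}{\hat\sigma_j}\,,
\end{align}
each taken as zero when its denominator vanishes. A superscript $(m)$ identifies the machine when needed.

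\subsection{Screening-then-estimation procedure}

The vote cast by a statistic $t$ is $g(t)=\operatorname{sign}(t)\mathbf 1(|t|\ge\rho)$. Note that $g$ is odd and nondecreasing. Given a voting threshold $v>0$, the retained coordinates are
\[
\hat\cS=\{j\ge2:|V_j|\ge v\}\,,\qquad V_j=\frac1M\sum_{m=1}^Mg(\hat\xi_j^{(m)})\,.
\]
Let $\bar\beta_j=M^{-1}\sum_m\tilde\beta_j^{(m)}$. The vector $\hat\bbeta$ has entries $\bar\beta_j$ on $\{1\}\cup\hat\cS$ and zeros elsewhere. The final estimator $\cT_\gamma(\hat\bbeta)$ has entries $\hat\beta_j\mathbf 1(|\hat\beta_j|\ge\gamma)$.

\section{Statistical theory}\label{sec.theory}

We state a Bahadur representation, an inequality for signed votes, and the error bound that follows from the two. Limits are taken as $n\to\infty$, with $\max(M,n)\le p^\iota$ for a fixed $\iota>0$.

\begin{condition}\label{cond}
(a) Given $\bx$, the error $\varepsilon$ has a density $f_{\bx}$ with $f_{\bx}(0)\ge f_l$, $\sup f_{\bx}\le f_u$ and $\sup|f_{\bx}'|\le l_0$ almost surely, for positive constants $f_l,f_u,l_0$.
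(b) The eigenvalues of $\bm\Sigma=E(\bx\bx^{\T})$ lie between two positive constants. For a constant $\upsilon_0$, $\pr(|\ba^{\T}\bx|\ge\upsilon_0t\|\bm\Sigma^{1/2}\ba\|_2)\le2e^{-t}$ for all $\ba\ne\mathbf 0$ and $t\ge0$.
(c) With $\bH=E\{f_{\bx}(0)\bx\bx^{\T}\}$, each row of $\bH^{-1}$ has at most $\tilde s$ nonzero off-diagonal entries, where $\tilde s\ge1$.
(d) The kernel $K$ is a symmetric, absolutely continuous probability density with a finite second moment and $C_K=\int|K'|<\infty$.
\end{condition}

Parts (a)--(c) are those of \citet{chang2026}, and part (d) is weaker than theirs. Write $\bar s=\max(s,\tilde s)$. For a sufficiently large constant $C_0\ge1$, we require
\begin{align}\label{tuning}
C_0\sqrt{L/n}\le\lambda\lesssim\sqrt{L/n}\quad\text{and}\quad\Delta\ge C_0s\lambda L/h\,,
\qquad\text{and we set}\quad \delta=h^2+\bar s\lambda\Delta\,.
\end{align}
The population counterparts of the local quantities are
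\begin{gather*}
H_j=1/(\bH^{-1})_{j,j}\,,\qquad\bv_j=H_j\bH^{-1}\be_j\,,\qquad\psi=\tau-\bar K_h(-\varepsilon)\,,\\
\zeta_j=\psi\,\bv_j^{\T}\bx\,,\qquad\sigma_j^2=\var(\zeta_j)\,,\qquad
Z_j^{(m)}=\frac1{\sigma_j\sqrt n}\sum_{i\in\mathcal I_m}(\zeta_{i,j}-E\zeta_j)\,,
\end{gather*}
where $\zeta_{i,j}$ is the value of $\zeta_j$ at the $i$th observation.

\begin{proposition}\label{prop.bahadur}
Fix $\bar c>0$. Assume Condition~\ref{cond} and \eqref{tuning}, where $C_0$ may depend on $\bar c$, and let $\sqrt n\delta$ be sufficiently small. On any one machine, with probability $1-O(p^{-\bar c})$ and uniformly in $j\in[p]$, we have $\hat H_j\asymp1$, $\hat\sigma_j\asymp1$ and
\begin{align}
\tilde\beta_j-\beta_j^*&=H_j^{-1}(E_n-E)\zeta_j+O(\delta)\,,\label{rep.beta}\\
\hat\xi_j&=\sqrt n\beta_j^*\hat H_j/\hat\sigma_j+Z_j+O(\sqrt n\delta)\,.\label{rep.xi}
\end{align}
\end{proposition}

The next result does not involve the regression model.

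\begin{proposition}\label{prop.vote}
Let $\rho\ge0$, $0<\eta\le1/2$ and $0<v\le\eta\phi(\rho)$. Let $Y,Y_1,\ldots,Y_M$ be independent and identically distributed with $EY^2=1$, and suppose that, for both signs,
\begin{align}\label{tails}
|\pr(\pm Y>t)-\bar\Phi(t)|\le\eta\bar\Phi(t)\,,\qquad0\le t\le1+\rho\,.
\end{align}
Then, with $\Psi$ as in \eqref{def.Psi} and an absolute constant $C$,
\[
\sup_{a>0}\ a^2\,\pr\bigg\{\frac1M\sum_{m=1}^Mg(Y_m+a)<v\bigg\}\le C(\eta^2+\Psi)\,.
\]
\end{proposition}

\begin{theorem}\label{thm.main}
Assume Condition~\ref{cond}, \eqref{tuning} and $\sqrt n\delta=o(1)$. Let $0\le\rho\le\sqrt{2\log p}$ and $0<v\lesssim\sqrt n\delta\phi(\rho)$, and let $\gamma\asymp\sqrt{(\log p)/N}+\delta$ with a sufficiently large lower constant. Then
\[
\|\cT_\gamma(\hat\bbeta)-\bbeta^*\|_2^2
=O_{\rm p}\bigg(s\bigg[\frac{\log p}N+\delta^2+\frac1n\min\bigg\{\frac1{M(1+\rho)\phi(\rho)},\,1+\rho^2\bigg\}\bigg]\bigg)\,.
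\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm.main} contains Theorem~2 of \citet{chang2026}. There, $\lambda$ is a sufficiently large multiple of $\sqrt{L/n}$, $\Delta\asymp s^2L^5/(nh^3)$, and the role of $\delta$ is played by
\[
\delta_n=h^2+\frac{\bar ss^2L^{11/2}}{n^{3/2}h^3}\,,\qquad\text{with }\sqrt n\delta_n=o(1)\,.
\]
For these choices $\delta\asymp\delta_n$. Since $\sqrt nh^2\to0$, also
\[
\frac{\Delta}{s\lambda L/h}\asymp\frac{sL^{7/2}}{\sqrt nh^2}\to\infty\,,
\]
so \eqref{tuning} holds. Their thresholds $(\rho,v,\gamma)$ are therefore admissible, and the two conclusions coincide. We do not use their assumption $\|\bbeta_{-1}^*\|_\infty=O(1)$, their lower bound on $v$, or a second derivative of $K$. The normal approximation in their Theorem~1 follows from \eqref{rep.xi} and the Berry--Esseen bound, as in their paper.
\end{remark}

\begin{remark}
Smaller values of $\Delta$ are also allowed by \eqref{tuning}, and they give a smaller remainder. Suppose $\tilde s\asymp s$, and take $\Delta\asymp s\lambda L/h$ and $h\asymp(s^2L^2/n)^{1/3}$. Then $\delta\asymp(s^2L^2/n)^{2/3}$, and Theorem~\ref{thm.main} applies when $s^8L^8=o(n)$. By comparison, $\sqrt n\delta_n=o(1)$ requires $s^{12}L^{22}=o(n)$. For bounded $\rho$, the full-sample squared error $sL/N$ is attained when, in addition, $M^3s^8L^5\lesssim n$. The corresponding condition in \citet{chang2026} is $M^5s^{12}L^{17}\lesssim n$.
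\end{remark}

\section{Discussion}

The form of the QR loss matters mainly in the bound on the Hessian and in the estimate of $\hat\sigma_j$. The other local steps use convexity, and the voting step uses only \eqref{tails} and a second moment. The same organization may therefore be useful for other convex losses. We have considered estimation error only. The expected sizes of the screening sets are the subject of a separate result, Proposition~2 of \citet{chang2026}, and it is there that a lower bound on $v$ is used.

\section*{Supplementary material}

All proofs are given in Sections~\ref{sec.bahadur}--\ref{sec.lemmas}, which follow the references.

{\small
\begin{thebibliography}{99}

\bibitem[Amiraz et~al.(2021)]{amiraz2021}
Amiraz, C., Krauthgamer, R., and Nadler, B. (2021).
Distributed sparse normal means estimation with sublinear communication.
{\em arXiv:2102.03060}.

\bibitem[Barghi et~al.(2021)]{barghi2021}
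Barghi, H., Najafi, A., and Motahari, S.~A. (2021).
Distributed sparse feature selection in communication-restricted networks.
{\em arXiv:2111.02802}.

\bibitem[Battey et~al.(2018)]{battey2018}
Battey, H., Fan, J., Liu, H., Lu, J., and Zhu, Z. (2018).
Distributed testing and estimation under sparse high dimensional models.
{\em The Annals of Statistics}, 46:1352--1382.

\bibitem[Bernstein et~al.(2018)]{bernstein2018}
Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. (2018).
signSGD: Compressed optimisation for non-convex problems.
In {\em Proceedings of the 35th International Conference on Machine Learning}.

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009).
Simultaneous analysis of Lasso and Dantzig selector.
{\em The Annals of Statistics}, 37:1705--1732.

\bibitem[Cand\`es and Tao(2007)]{candes2007}
Cand\`es, E.~J. and Tao, T. (2007).
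The Dantzig selector: Statistical estimation when $p$ is much larger than $n$.
{\em The Annals of Statistics}, 35:2313--2351.

\bibitem[Chang et~al.(2026)]{chang2026}
Chang, J., Jiang, Y., Yang, L., and Zhou, W.-X. (2026).
Communication-efficient distributed quantile regression via signed voting.
{\em arXiv:2611.40929}.

\bibitem[Chen et~al.(2013)]{chen2013}
Chen, L.~H.~Y., Fang, X., and Shao, Q.-M. (2013).
From Stein identities to moderate deviations.
{\em The Annals of Probability}, 41:262--293.

\bibitem[Fernandes et~al.(2021)]{fernandes2021}
Fernandes, M., Guerre, E., and Horta, E. (2021).
Smoothing quantile regressions.
{\em Journal of Business \& Economic Statistics}, 39:338--357.

\bibitem[Fonseca and Nadler(2023)]{fonseca2023}
Fonseca, R. and Nadler, B. (2023).
Distributed sparse linear regression under communication constraints.
{\em arXiv:2301.04022}.

\bibitem[Huber(1964)]{huber1964}
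Huber, P.~J. (1964).
Robust estimation of a location parameter.
{\em The Annals of Mathematical Statistics}, 35:73--101.

\bibitem[Koenker and Bassett(1978)]{koenker1978}
Koenker, R. and Bassett, G. (1978).
Regression quantiles.
{\em Econometrica}, 46:33--50.

\bibitem[Lee et~al.(2017)]{lee2017}
Lee, J.~D., Liu, Q., Sun, Y., and Taylor, J.~E. (2017).
Communication-efficient sparse regression.
{\em Journal of Machine Learning Research}, 18(5):1--30.

\bibitem[Liu et~al.(2024)]{liu2024}
Liu, W., Tu, J., Mao, X., and Chen, X. (2024).
Majority vote for distributed differentially private sign selection.
{\em The Annals of Statistics}, 52:1671--1690.

\bibitem[Ning and Liu(2017)]{ning2017}
Ning, Y. and Liu, H. (2017).
A general theory of hypothesis tests and confidence regions for sparse high dimensional models.
{\em The Annals of Statistics}, 45:158--195.

\bibitem[Petrov(1975)]{petrov1975}
Petrov, V.~V. (1975).
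{\em Sums of Independent Random Variables}. Springer.

\bibitem[Powell(1991)]{powell1991}
Powell, J.~L. (1991).
Estimation of monotonic regression models under quantile restrictions.
In {\em Nonparametric and Semiparametric Methods in Econometrics and Statistics}. Cambridge University Press.

\bibitem[Tan et~al.(2022)]{tan2022}
Tan, K.~M., Wang, L., and Zhou, W.-X. (2022).
High-dimensional quantile regression: Convolution smoothing and concave regularization.
{\em Journal of the Royal Statistical Society, Series B}, 84:205--233.

\bibitem[van~de Geer(2008)]{vandegeer2008}
van~de Geer, S. (2008).
High-dimensional generalized linear models and the Lasso.
{\em The Annals of Statistics}, 36:614--645.

\bibitem[van~de Geer and B\"uhlmann(2009)]{vandegeer2009}
van~de Geer, S. and B\"uhlmann, P. (2009).
On the conditions used to prove oracle results for the Lasso.
{\em Electronic Journal of Statistics}, 3:1360--1392.

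\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018).
{\em High-Dimensional Probability}. Cambridge University Press.

\bibitem[Yan et~al.(2023)]{yan2023}
Yan, Y., Wang, X., and Zhang, R. (2023).
Confidence intervals and hypothesis testing for high-dimensional quantile regression: Convolution smoothing and debiasing.
{\em Journal of Machine Learning Research}, 24(245):1--49.

\end{thebibliography}
}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\begin{center}
{\bf\Large Supplementary Material}
\end{center}

We quote two classical results about independent copies $W_1,\ldots,W_k$ of a random variable $W$. Their average is denoted by $E_kW$.

\medskip
\noindent{\it Bernstein's inequality} \citep[Theorem~2.8.4]{vershynin2018}. There is an absolute constant $C$ such that, if $|W|\le w$ and $t>0$, then with probability at least $1-2e^{-t}$,
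\[
|(E_k-E)W|\le C\big\{(tEW^2/k)^{1/2}+wt/k\big\}\,.
\]

\noindent{\it Cram\'er's theorem} (\citealp[Chapter~8]{petrov1975}; \citealp[equation~(1.1) and Proposition~4.6]{chen2013}). Suppose $EW=0$, $EW^2=1$ and $Ee^{t_0|W|}\le c_0$, where $t_0>0$. There are $c,C>0$, depending only on $(t_0,c_0)$, such that
\[
\bigg|\frac{\pr(\sqrt kE_kW>t)}{\bar\Phi(t)}-1\bigg|\le\frac{C(1+t^3)}{\sqrt k}\,,\qquad0\le t\le ck^{1/6}\,.
\]

\section{Proof of Proposition~\ref{prop.bahadur}}\label{sec.bahadur}

\subsection{Preliminaries}

We may assume $L\ge1$ and $\sqrt n\delta\le1$. Then $h\le n^{-1/4}$, and \eqref{tuning} gives
\begin{align}\label{scales}
L^2n^{-1/4}\le\Delta\sqrt L\le\bar s\Delta\sqrt L\le\sqrt n\delta\,.
\end{align}
In particular, $L^8\le n$ and $h^2\le\sqrt{L/n}\le\Delta$, and $\bar s\Delta$ may be taken smaller than any given constant.

Since $f_l\bm\Sigma\preceq\bH\preceq f_u\bm\Sigma$, the eigenvalues of $\bH$ are bounded above, and are bounded below by a constant $\kappa>0$. Hence $H_j\asymp1$ and $\|\bv_j\|_2\asymp1$. The vector $\bv_j$ has $j$th entry $1$ and at most $\tilde s+1\le2\tilde s$ nonzero entries.

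Let $U$ have density $K$ and be independent of $(y,\bx)$. By symmetry, $\psi=\tau-\pr(\varepsilon\le hU\mid y,\bx)$, so $|\psi|\le1$. As $EU=0$, Taylor's formula for the distribution function of $\varepsilon$ gives $|E(\psi\mid\bx)|\le l_0h^2EU^2/2$. For $\psi_0=\tau-\mathbf 1(\varepsilon\le0)$ we have $E(|\psi-\psi_0|\mid\bx)\le f_uhE|U|$, whence $E(\psi^2\mid\bx)=\tau(1-\tau)+O(h)$. Consequently,
\begin{align}\label{population}
E(\psi x_j)=O(h^2)\,,\qquad E\zeta_j=O(h^2)\,,\qquad\sigma_j\asymp1\,.
\end{align}

Let $\cA=\{\be_1,\ldots,\be_p,\bv_1,\ldots,\bv_p\}$ and $X=\max_{\ba\in\cA}|\ba^{\T}\bx|$. By Condition~\ref{cond}(b), a union bound and $N\le p^{2\iota}$, there is a constant multiple $B$ of $L$ such that
\begin{align}\label{truncation}
\pr(X>B)\le p^{-\bar c}/N\,.
\end{align}
Finally, write $\|W\|_n=(E_nW^2)^{1/2}$, and define the nonrandom ball
\[
\cB=\{\bbeta:\|\bbeta-\bbeta^*\|_1\le R\}\,,\qquad R=200s\lambda/\kappa\,.
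\]

\subsection{Auxiliary results}\label{sec.aux}

All the probability needed for Proposition~\ref{prop.bahadur} is in the next two lemmas, which are proved in Section~\ref{sec.lemmas}.

\begin{lemma}\label{lemma.conc}
Let $\mathcal W$ be a family of $O(p^2)$ fixed functions of $(y,\bx)$. Suppose that each $W\in\mathcal W$ satisfies $|W|\le C|\ba^{\T}\bx||\bb^{\T}\bx|$ for some $\ba,\bb\in\cA$, with a common constant $C$. For a sample of size $k\in\{n,N\}$, with probability $1-O(p^{-\bar c})$, every observation satisfies $X\le B$ and
\[
\max_{W\in\mathcal W}|(E_k-E)W|\lesssim\sqrt{L/k}\,.
\]
\end{lemma}

\begin{lemma}\label{lemma.event}
With probability $1-O(p^{-\bar c})$, the local sample satisfies $\max_i\|\bx_i\|_\infty\le B$ and, for all $j\in[p]$ and $\ba,\bb\in\cA$,
\begin{gather}
|(E_n-E)\zeta_j|+|(E_n-E)\zeta_j^2|\lesssim\sqrt{L/n}\,,\qquad\|\ba^{\T}\bx\|_n\lesssim1\,,\label{ev.moments}\\
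\|\nabla\hat Q(\bbeta^*)\|_\infty\le\lambda/2\,,\label{ev.gradient}\\
\sup_{\bbeta\in\cB}|\ba^{\T}\{\nabla^2\hat Q(\bbeta)-\bH\}\bb|\le\Delta\,.\label{ev.hessian}
\end{gather}
\end{lemma}

\subsection{Proof of Proposition~\ref{prop.bahadur}}

We argue deterministically on the event of Lemma~\ref{lemma.event}. Suppose that $1\le|J|\le2\bar s$ and $\|\bu\|_1\le4\|\bu_J\|_1$, so that $\|\bu\|_1^2\le16|J|\|\bu\|_2^2$. We may assume $64\bar s\Delta\le\kappa$. Then \eqref{ev.hessian} gives, for every $\bbeta\in\cB$,
\begin{align}\label{cone}
\bu^{\T}\nabla^2\hat Q(\bbeta)\bu\ge\kappa\|\bu\|_2^2-\Delta\|\bu\|_1^2\ge\frac{\kappa\|\bu\|_1^2}{32|J|}\,.
\end{align}

\noindent\underline{\sl Initial estimator.}
We claim that $\hat\bbeta_h\in\cB$. Otherwise the segment from $\bbeta^*$ to $\hat\bbeta_h$ contains a point $\bbeta^*+\bu$ with $\|\bu\|_1=R$. By convexity, the penalized loss there is at most its value at $\bbeta^*$. Take $J=\{1\}\cup\cS$. Taylor's formula and \eqref{ev.gradient} give, for some $\bbeta\in\cB$,
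\[
0\le\bu^{\T}\nabla^2\hat Q(\bbeta)\bu
\le\lambda\|\bu\|_1+2\lambda(\|\bu_J\|_1-\|\bu_{J^{\rm c}}\|_1)
=\lambda(4\|\bu_J\|_1-\|\bu\|_1)\le3\lambda R\,.
\]
Thus \eqref{cone} applies with $|J|\le2s$ and yields $R\le192s\lambda/\kappa$, a contradiction.

\medskip
\noindent\underline{\sl Decorrelating directions.}
Since $(\bH\bv_j)_{-j}=\mathbf 0$ and $\hat\bbeta_h\in\cB$, \eqref{ev.hessian} shows that $\bv_j$ is feasible in \eqref{dantzig}. Let $\bz=\hat\bv_j-\bv_j$, and let $J$ now be the support of $\bv_j$. The inequality $\|\hat\bv_j\|_1\le\|\bv_j\|_1$ implies $\|\bz\|_1\le2\|\bz_J\|_1$. Feasibility of both vectors gives $z_j=0$ and $\bz^{\T}\hat\bH\bz\le2\Delta\|\bz\|_1$. By \eqref{cone},
\begin{align}\label{rate.z}
\|\bz\|_1\le128\tilde s\Delta/\kappa\lesssim1\,.
\end{align}

\noindent\underline{\sl Linearization.}
Put $\bu=\hat\bbeta_h-\bbeta^*$ and $\bar\bH=\int_0^1\nabla^2\hat Q(\bbeta^*+t\bu)\,\mathrm dt$. Then $\nabla\hat Q(\hat\bbeta_h)=\nabla\hat Q(\bbeta^*)+\bar\bH\bu$ and $E_n\zeta_j=-\bv_j^{\T}\nabla\hat Q(\bbeta^*)$, so \eqref{debias} becomes
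\[
\hat H_j(\tilde\beta_j-\beta_j^*)-E_n\zeta_j
=-\bz^{\T}\nabla\hat Q(\bbeta^*)+(\hat H_j\be_j-\hat\bH\hat\bv_j)^{\T}\bu+(\bv_j+\bz)^{\T}(\hat\bH-\bar\bH)\bu\,.
\]
In absolute value, the first term on the right is at most $\lambda\|\bz\|_1$ by \eqref{ev.gradient}. The second is at most $\Delta R$, because $\hat H_j\be_j-\hat\bH\hat\bv_j$ has $j$th entry zero and its other entries are constrained by \eqref{dantzig}. The third is at most $2\Delta(1+\|\bz\|_1)R$ by \eqref{ev.hessian}. All three are $O(\bar s\lambda\Delta)$ by \eqref{rate.z}. Since $E\zeta_j=O(h^2)$,
\begin{align}\label{linear}
\hat H_j(\tilde\beta_j-\beta_j^*)=(E_n-E)\zeta_j+O(\delta)\,.
\end{align}

\noindent\underline{\sl Normalization.}
The entries of $\hat\bH$ are bounded, by \eqref{ev.hessian}. Hence
\[
\hat H_j-H_j=\be_j^{\T}(\hat\bH-\bH)\bv_j+\be_j^{\T}\hat\bH\bz=O(\tilde s\Delta)\,.
\]
As $\sup K\le C_K$, we have $|\hat\psi-\psi|\le C_KBR/h\lesssim\Delta$ at every observation. Now $\hat\sigma_j=\|\hat\psi\,\hat\bv_j^{\T}\bx\|_n$ and $|\hat\psi|\le1$, so the triangle inequality and \eqref{ev.moments} give
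\[
\big|\hat\sigma_j-\|\zeta_j\|_n\big|\le\|\bz^{\T}\bx\|_n+\|(\hat\psi-\psi)\bv_j^{\T}\bx\|_n\lesssim\|\bz\|_1+\Delta\,.
\]
By \eqref{population} and \eqref{ev.moments}, $\|\zeta_j\|_n^2=\sigma_j^2+O(\Delta)$ with $\sigma_j\asymp1$. Therefore $\hat\sigma_j-\sigma_j=O(\tilde s\Delta)$. In particular $\hat H_j\asymp1$ and $\hat\sigma_j\asymp1$.

Divide \eqref{linear} by $\hat H_j$ or by $\hat\sigma_j$. In the leading term, replacing the divisor by $H_j$ or $\sigma_j$ causes an error of order $\tilde s\Delta\sqrt{L/n}\le\delta$, by \eqref{ev.moments}. The first division gives \eqref{rep.beta}, and the second, multiplied by $\sqrt n$, gives \eqref{rep.xi}.\hfill$\Box$

\section{Proof of Proposition~\ref{prop.vote}}

Fix $a>0$, and let $P$ be the probability in the statement. Write $b=1+\rho$, $D=g(Y+a)$ and $\mu=ED$. By Chebyshev's inequality,
\begin{align}\label{chebyshev}
P\le\frac{4\var(D)}{M\mu^2}\qquad\text{whenever }\mu\ge2v\,.
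\end{align}
The claim is trivial for $a<256\eta$, so assume $a\ge256\eta$.

\medskip
\noindent\underline{\sl Case $a\ge4b$.}
Here $\pr(D\ne1)\le\pr(|Y|\ge3a/4)\le2/a^2\le1/8$. Thus $\mu\ge3/4\ge2v$ and $\var(D)\le E(1-D)^2\le8/a^2$. By \eqref{chebyshev}, $a^2P\lesssim1/M$, and $1/M\le\Psi$ because $b\phi(\rho)\le1$.

\medskip
\noindent\underline{\sl Case $a<4b$.}
Since $a^2P\le16b^2\le32(1+\rho^2)$, only the first bound in \eqref{def.Psi} needs proof. Let $t=\rho-a/8$, which lies in $[-1/2,\rho]$. By \eqref{tails}, applied to the complementary event if $t<0$,
\begin{align*}
\pr(D=1)&\ge\pr(Y\ge t)\ge(1-\eta)\bar\Phi(t)\,,\\
\pr(D=-1)&\le\pr(-Y>\rho)\le(1+\eta)\bar\Phi(\rho)\,.
\end{align*}
For $0\le u\le b/2$,
\[
\frac{\phi(\rho-u)}{\phi(\rho)}\ge1+\rho u-\frac{u^2}2
=\frac{1+bu}2+u\Big(\frac b2-u\Big)+\frac{(u-1)^2}2\ge\frac{1+bu}2\,.
\]
Together with the Mills ratio bound $\bar\Phi(\rho)\le2\phi(\rho)/b$, this gives
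\begin{align}
\mu&\ge(1-\eta)\int_0^{a/8}\phi(\rho-u)\,\mathrm du-2\eta\bar\Phi(\rho)\nonumber\\
&\ge\phi(\rho)\Big(\frac a{32}+\frac{ba^2}{512}-4\eta\Big)
\ge\phi(\rho)\Big(\frac a{64}+\frac{ba^2}{512}\Big)\,.\label{mean}
\end{align}
In particular $\mu\ge4\eta\phi(\rho)\ge2v$. Moreover, $ED^2=\mu+2\pr(D=-1)\le\mu+6\phi(\rho)/b$. Hence \eqref{chebyshev} yields
\[
a^2P\le\frac4M\bigg\{\frac{a^2}\mu+\frac{6\phi(\rho)}b\cdot\frac{a^2}{\mu^2}\bigg\}\lesssim\frac1{Mb\phi(\rho)}\,.
\]
The last step uses the quadratic term of \eqref{mean} for the first summand and the linear term for the second.\hfill$\Box$

\section{Proof of Theorem~\ref{thm.main}}

Take $\bar c=\iota+1$. Let $\cE$ be the event that the conclusion of Proposition~\ref{prop.bahadur} holds on every machine and that of Lemma~\ref{lemma.conc} holds for $k=N$ and $\mathcal W=\{\zeta_j:j\in[p]\}$. The lemma applies because $|\zeta_j|\le|\bv_j^{\T}\bx||\be_1^{\T}\bx|$. Since $M\le p^\iota$, we have $\pr(\cE^{\rm c})=O(p^{-1})=o(1)$.

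On $\cE$, averaging \eqref{rep.beta} over the machines gives $\max_j|\bar\beta_j-\beta_j^*|\lesssim\sqrt{L/N}+\delta$. This maximum is thus at most $\gamma/2$. Hence every coordinate with $\beta_j^*=0$ is estimated by zero, and every coordinate in $\{1\}\cup\hat\cS$ is estimated within $3\gamma/2$. It follows that, on $\cE$,
\begin{align}\label{decomposition}
\|\cT_\gamma(\hat\bbeta)-\bbeta^*\|_2^2\le\frac94(s+1)\gamma^2+\sum_{j\in\cS}(\beta_j^*)^2\mathbf 1(j\notin\hat\cS)\,.
\end{align}

Fix $j\in\cS$, and put $\theta=\operatorname{sign}(\beta_j^*)$ and $Y_m=\theta Z_j^{(m)}$. The $Y_m$ are independent and identically distributed, with $EY_m^2=1$. By Condition~\ref{cond}(b) and \eqref{population}, the variables $\pm(\zeta_j-E\zeta_j)/\sigma_j$ satisfy the hypothesis of Cram\'er's theorem with fixed $(t_0,c_0)$. By \eqref{scales}, $1+\rho\lesssim\sqrt L\le n^{1/16}$ and $L^{3/2}/\sqrt n\le\sqrt n\delta$. So, for large $n$, all hypotheses of Proposition~\ref{prop.vote} hold when $\eta$ is a large constant multiple of $\sqrt n\delta$.

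By \eqref{rep.xi} and $\hat H_j^{(m)}/\hat\sigma_j^{(m)}\asymp1$, there are constants $c_1,C_1>0$ such that, if $|\beta_j^*|\ge C_1\delta$, then on $\cE$
\[
\theta\hat\xi_j^{(m)}\ge Y_m+a\quad\text{for all }m\in[M]\,,\qquad\text{where }a=c_1\sqrt n|\beta_j^*|\,.
\]
Since $g$ is odd and nondecreasing, the event $\cE\cap\{j\notin\hat\cS\}$ then implies $M^{-1}\sum_mg(Y_m+a)\le\theta V_j<v$. Proposition~\ref{prop.vote} gives
\[
(\beta_j^*)^2\,\pr(\cE\cap\{j\notin\hat\cS\})\lesssim\frac{\eta^2+\Psi}n\lesssim\delta^2+\frac\Psi n\,.
\]
The same bound is trivial if $|\beta_j^*|<C_1\delta$. Thus the sum in \eqref{decomposition}, multiplied by $\mathbf 1(\cE)$, has expectation $O\{s(\delta^2+\Psi/n)\}$. Markov's inequality and $\gamma^2\lesssim L/N+\delta^2$ finish the proof.\hfill$\Box$

\section{Proofs of the lemmas in Section~\ref{sec.aux}}\label{sec.lemmas}

\subsection{Proof of Lemma~\ref{lemma.conc}}

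Let $W'=W\mathbf 1(X\le B)$. Then $|W'|\lesssim L^2$, and $EW^2\lesssim1$ by Condition~\ref{cond}(b). By \eqref{truncation}, with probability at least $1-p^{-\bar c}$ every observation has $X\le B$, and then $E_kW=E_kW'$ for all $W\in\mathcal W$. The Cauchy--Schwarz inequality and \eqref{truncation} give $|EW-EW'|\lesssim N^{-1/2}$. Bernstein's inequality with $t=(\bar c+2)L$ and a union bound give
\[
\max_{W\in\mathcal W}|(E_k-E)W'|\lesssim\sqrt{L/k}+L^3/k
\]
with probability $1-O(p^{-\bar c})$. The first term dominates because $L^5\le n\le k$.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lemma.event}}

No implicit constant in this proof depends on $C_0$, $\lambda$ or $\Delta$. Let
\[
\omega=\int_{-BR}^{BR}|K_h'(\varepsilon+t)|\,\mathrm dt
\]
be the variation of $K_h$ near $\varepsilon$. Since $\int|K_h'|=C_K/h$ and $f_{\bx}\le f_u$, we have
\begin{align}\label{envelope}
h\omega\le C_K\,,\qquad E(\omega\mid\bx)\le2f_uC_KBR/h\,,
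\end{align}
the latter by Fubini's theorem. For $\ba,\bb\in\cA$, write $G=(\ba^{\T}\bx)(\bb^{\T}\bx)$. Apply Lemma~\ref{lemma.conc}, with $k=n$, to all functions of the forms
\[
\psi G\,,\qquad\psi^2G\,,\qquad G\,,\qquad hK_h(\varepsilon)G\,,\qquad h\omega|G|\,,
\]
and work on the resulting event. There $\max_i\|\bx_i\|_\infty\le B$.

Recall that $\be_1^{\T}\bx=1$. The first three forms therefore give \eqref{ev.moments}. With \eqref{population}, they also give
\[
\|\nabla\hat Q(\bbeta^*)\|_\infty=\max_j|E_n(\psi x_j)|\lesssim\sqrt{L/n}+h^2\lesssim\sqrt{L/n}\,,
\]
which implies \eqref{ev.gradient} when $C_0$ is large.

For every $\bbeta\in\cB$ and at every observation, $|\bx^{\T}(\bbeta-\bbeta^*)|\le BR$, and hence $|K_h(y-\bx^{\T}\bbeta)-K_h(\varepsilon)|\le\omega$. Condition~\ref{cond}(a) gives $|E\{K_h(\varepsilon)\mid\bx\}-f_{\bx}(0)|\le l_0hE|U|$. Using the last two forms, \eqref{envelope} and $E|G|\lesssim1$, we obtain
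\begin{align*}
\sup_{\bbeta\in\cB}|\ba^{\T}\{\nabla^2\hat Q(\bbeta)-\bH\}\bb|
&\le E_n(\omega|G|)+|(E_n-E)\{K_h(\varepsilon)G\}|+O(h)\\
&\lesssim\frac{BR+\sqrt{L/n}+h^2}h\lesssim\frac{s\lambda L}h\,.
\end{align*}
By \eqref{tuning}, this implies \eqref{ev.hessian} when $C_0$ is large.\hfill$\Box$

\end{document}
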